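# Too many replicates: exact error rates of empirical Bayes multiple testing for sparse binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning (2023) proposed three empirical Bayes procedures for finding $s$ biased coins among $n$, from $m$ tosses of each. The theory asks only that $m$ be large enough. We show that $m$ can also be too large. We compute the worst-case false negative rate (FNR) of all three procedures at every signal strength. Under polynomial sparsity, with $L=\log(n/s)$, the $\ell$-value procedure has the optimal FNR at the testing boundary if and only if $\log m=o(L^{1/2})$. For the adjusted $\ell$-value and $q$-value procedures the condition is $\log m=o(L^{3/4})$. We also give a closed formula for the false discovery rate (FDR) of the $q$-value procedure along the whole range of equal signals, which accounts for a dip seen in simulations. Finally, one fixed slab replaces $\log m$ by $\log\log m$ in both conditions, and no fixed symmetric slab does better uniformly in $m$.

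**MSC:** 62G10, 62G20. **Keywords:** binomial distribution, empirical Bayes, false discovery rate, Jeffreys–Lindley paradox, sharp minimaxity.

## 1. Introduction

In crowdsourcing and other large screening studies, each of $n$ items receives $m$ binary labels, and few items are expected to differ from a coin toss. Ning (2023) models the totals as independent variables
$$X_j\sim\mathrm{Bin}(m,\theta_j),\qquad j=1,\dots,n,$$
and tests the hypotheses $\theta_j=1/2$. The parameter lies in the set $l_0[s]$ of vectors with at most $s$ *signals*, that is, coordinates different from $1/2$. Three procedures are derived from a spike-and-slab prior with a uniform slab. The only condition placed on $m$ is $m\gg\log^2n$.

We ask whether an upper limit on $m$ is needed too. The Bayes factor of the uniform slab contains the factor $m^{-1/2}$ behind the paradox of Lindley (1957). Ning notes that it makes the $\ell$-value conservative, and removes it from the rejection threshold in two ways. However, all three procedures estimate the sparsity from the same marginal likelihood, where the factor is still present. What does this cost, and can any prior avoid the cost?

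The Gaussian sequence model is well understood. Building on Johnstone and Silverman (2004), Castillo and Roquain (2020) proved uniform FDR bounds for $\ell$- and $q$-values, and a vanishing FNR for large signals; see also Abraham, Castillo and Roquain (2022). Abraham, Castillo and Roquain (2024, hereafter ACR24) found the exact minimax risk and showed that the $\ell$-value procedure attains it. Banerjee, Castillo and Villers (2026) obtained analogous results for the horseshoe. In these works the prior is set on the scale of the noise, so our question does not arise.

Growing sample sizes are considered by Bogdan et al. (2011) and Frommlet et al. (2010). They give the Bayes threshold when the proportion of signals is known, and study Bayes risks. Our concern is the feedback through the *estimated* proportion, at fixed parameter values.

### 1.1 The posterior and the three procedures

We use the standardized scale
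$$Y_j=(2X_j-m)/\sqrt m,\qquad \mu_j=\sqrt m\,(2\theta_j-1).$$
Let $P_u$ and $p_u$ be the law and mass function of one such variable with mean $u$.

The prior is $\{(1-w)\delta_{1/2}+w\Gamma\}^{\otimes n}$, with a slab $\Gamma$ symmetric about $1/2$. Write $\Gamma_m$ for the slab on the standardized scale. Put $G=\int P_u\,\Gamma_m(du)$, and let $B=dG/dP_0$ be the Bayes factor. The $\ell$-value and $q$-value are
$$\ell(y;w)=\frac{1-w}{1-w+wB(y)},\qquad q(y;w)=\frac{(1-w)P_0(|Y|\ge|y|)}{(1-w)P_0(|Y|\ge|y|)+wG(|Y|\ge|y|)}.$$
The adjusted $\ell$-value ($\mathsf{adj}\ell$) is defined for the uniform slab only. It replaces $B$ in the $\ell$-value by $C_mB$, where $C_m=(m+1)\sqrt{2/(\pi m)}$.

### 1.2 The empirical Bayes weight

The marginal maximum likelihood estimator (MMLE) is the smallest maximizer
$$\hat w=\operatorname*{arg\,max}_{w\in[1/n,1]}\ \sum_{j=1}^n\log\{1-w+wB(Y_j)\}.$$
The procedures $\mathsf T^\ell$, $\mathsf T^{\mathsf{adj}\ell}$ and $\mathsf T^q$ reject when the corresponding value, computed at $\hat w$, is at most a fixed level $t\in(0,1)$.

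### 1.3 Our contribution

- We find the worst-case FNR of the three procedures for every signal strength and every $m\gg\log^2n$ (Theorem 1). For the uniform slab, optimality is lost at $\log m\asymp L^{1/2}$ for $\mathsf T^\ell$, and at $\log m\asymp L^{3/4}$ for the other two (Corollary 1).
- We find the FDR of $\mathsf T^q$ for equal signals of any size (Theorem 2). As the signals grow, it starts above $t$, falls to zero and then rises to $t$.
- We give slabs for which the unadjusted $\ell$-value controls the FDR uniformly and is sharply minimax for far larger $m$ (Theorem 3). We determine exactly what a fixed symmetric slab can achieve over a range of $m$ (Theorem 4).

These results also show that the large-signal statements of Ning (2023) need correction; see Remark 2.

### 1.4 Outline of this paper

Section 2 locates the MMLE. Sections 3 and 4 treat the FNR and the FDR. Section 5 studies the choice of slab, and Section 6 concludes. Proofs are in the supplement that follows.

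### 1.5 Notation

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Put $L=\log(n/s)$ and $\bar t=t/(1-t)$.

Let FD and TD count false and true discoveries. The FDR is the mean of $\mathrm{FDP}=\mathrm{FD}/\{1\vee(\mathrm{FD}+\mathrm{TD})\}$. The FNR is the mean of the fraction FNP of signals that are missed. The risk is $\mathfrak R=\mathrm{FDR}+\mathrm{FNR}$.

For $0<\mu\le\sqrt m$, the class $\Theta(s,\mu)$ consists of vectors with exactly $s$ signals, each with $|\mu_j|\ge\mu$. We write $\theta^\mu$ for a member whose signals all have $\mu_j=\mu$.

Limits are taken as $n\to\infty$. We always assume
$$s\to\infty,\qquad s/n\to0,\qquad m\gg\log^2n.$$
Some results also assume polynomial sparsity:
$$n^{v_0}\le s\le n^{v_1}\quad\text{for fixed }0<v_0\le v_1<1.\tag{P}$$
The positive constants $c,C$ do not depend on $n$.

## 2. The penalty of a slab and its effect on the MMLE

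The slab enters the results mainly through one number.

**Definition.** Let $0\le\Omega\le\log m$ and $K=2\sqrt{\log n+\Omega}$. A slab, possibly depending on $n$ and $m$, is *regular with penalty* $\Omega$ if
$$\Gamma_m\big(|u|\le3\sqrt{\log n}\big)\to0\tag{R1}$$
and, for some $\kappa\in\{0,1\}$,
$$c\,\frac{e^{y^2/2-\Omega}}{(1+y)^\kappa}\le B(y)\le C+C\,\frac{e^{y^2/2-\Omega}}{(1+y)^\kappa},\qquad 0\le y\le K.\tag{R2}$$

Our second example below is a version of the iterated-logarithm mixing distribution of Robbins and Siegmund (1970). It is the symmetric slab $\Gamma^*$ given by
$$\Gamma^*(|2\theta-1|\le v)=\frac1{\log\{e+\log(1/v)\}},\qquad 0<v\le1.$$

**Lemma 1.**

(a) If $1\le\alpha=o(m/\log n)$, then $\mathrm{Beta}(\alpha,\alpha)$ is regular with $\Omega=\frac12\log(m/\alpha)$ and $\kappa=0$. In particular, the uniform slab has $\Omega=\frac12\log m$.

(b) $\Gamma^*$ is regular with $\Omega=\log\log m+2\log\log\log m$ and $\kappa=1$.

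Define
$$a=\sqrt{2L+2\Omega},\qquad d=\frac{(a^2-\mu^2)_+}{2\mu},\qquad \zeta_*=\sqrt{\min\{2L+d^2,\ 2\log n\}}.\tag{1}$$

**Proposition 1.** Let the slab be regular and $\mu\ge\epsilon a$ for a fixed $\epsilon>0$. Under $\theta^\mu$,
$$2\log(1/\hat w)=\zeta_*^2+O_P(\log a).$$

Thus, up to powers of $a$, the MMLE falls short of $s/n$ by the factor $e^{-d^2/2}$, until it reaches the floor $1/n$. Informally, $n\hat w$ counts the signals that pass the *unadjusted* $\ell$-value threshold. Missed signals lower $\hat w$, which raises that threshold further. Formula (1) describes the resulting fixed point.

**Remark 1.** Inserting $C_m$ into the likelihood is no remedy. Since $\max_y p_0(y)<\sqrt{2/(\pi m)}$, we have $C_mB>1$ everywhere, and the maximizer would always be $1$.

## 3. The FNR and the multiple testing risk

### 3.1 The lower bound

The benchmark is the binomial analogue of Theorem 1 of ACR24. The infimum is over all procedures.

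**Proposition 2.** If $\mu=\sqrt{2L}+b$ with $b\in\mathbb R$ fixed, then
$$\inf_{\mathsf T}\sup_{\theta\in\Theta(s,\mu)}\mathfrak R(\theta,\mathsf T)\to\bar\Phi(b).$$

### 3.2 The exact FNR of the three procedures

**Theorem 1.** For a regular slab and any sequence $0<\mu\le\sqrt m$,
$$\sup_{\Theta(s,\mu)}\mathrm{FNR}(\theta,\mathsf T^\ell)=\bar\Phi(\mu-a)+o(1),\qquad \sup_{\Theta(s,\mu)}\mathrm{FNR}(\theta,\mathsf T^q)=\bar\Phi(\mu-\zeta_*)+o(1).$$
For the uniform slab, the second formula also holds for $\mathsf T^{\mathsf{adj}\ell}$. Each supremum is attained at $\theta^\mu$.

**Corollary 1.** Assume (P), let the slab be regular and let $\mu=\sqrt{2L}+b$. Suppose
$$\frac{\Omega}{\sqrt{2L}}\to\lambda_1\in[0,\infty],\qquad \frac{\Omega^2}{2(2L)^{3/2}}\to\lambda_2\in[0,\infty].\tag{2}$$
The worst-case FNR over $\Theta(s,\mu)$ tends to $\bar\Phi(b-\lambda_1)$ for $\mathsf T^\ell$, and to $\bar\Phi(b-\lambda_2)$ for $\mathsf T^q$ and $\mathsf T^{\mathsf{adj}\ell}$.

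Whenever the relevant limit is below one, the worst-case FDR over this class is $o(1)$ for $\mathsf T^\ell$ and $\mathsf T^{\mathsf{adj}\ell}$, and at most $t+o(1)$ for $\mathsf T^q$.

With the uniform slab, $\mathsf T^\ell$ is therefore sharply minimax exactly when $\log m=o(L^{1/2})$, and $\mathsf T^{\mathsf{adj}\ell}$ exactly when $\log m=o(L^{3/4})$. The adjustment gives a real gain, but the gain does not reach any positive power of $n$.

## 4. The FDR curve of the $q$-value procedure

Ning (2023, Section 6.1) reports that the FDR of $\mathsf T^q$ exceeds $t$ for very weak signals. The simulations also show a deep bump at intermediate signals, which persists for large $m$ and is left unexplained. The next formula produces both features.

Let $z_n$ solve $2\bar\Phi(z_n)=\bar t/n$, and put
$$N=s\bar\Phi(z_n-\mu),\qquad a_0=\sqrt{2L},\qquad a_1=\sqrt{2L+2\Omega+(1+\kappa)\log L}.$$
Asymptotically, $N$ is the mean number of signals found by the Bonferroni rule at level $\bar t$. For the uniform slab, $a_1^2=2L+\log(mL)$.

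**Theorem 2.** Assume (P). For a regular slab and any sequence $0<\mu\le\sqrt m$,
$$\mathrm{FDR}(\theta^\mu,\mathsf T^q)=\frac{\bar t\,(1-e^{-\bar t-N})}{\bar t+N}+\frac{t\,\Phi(\mu-a_1)}{t\,\Phi(\mu-a_1)+(1-t)\,\Phi(\mu-a_0)}+o(1).$$

**Corollary 2.** Take the uniform slab, $s=n^{1-\beta+o(1)}$, $m=n^{\nu+o(1)}$ and $\mu=\sqrt{2r\log n}$, with $\beta\in(0,1)$ and $\nu,r>0$. Put
$$r_0=(1-\sqrt{1-\beta})^2,\qquad r_q=\min\Big\{1,\frac{2\beta-\nu+2\sqrt{4\beta^2+2\beta\nu+\nu^2}}6\Big\},\qquad r_\ell=\beta+\frac\nu2.$$
Then $r_0<\beta<r_q<r_\ell$, and the limits at $\theta^\mu$ are as follows.

| Signal | FDR of $\mathsf T^q$ | FNR of $\mathsf T^q$, $\mathsf T^{\mathsf{adj}\ell}$ | FNR of $\mathsf T^\ell$ |
|---|---|---|---|
| $r<r_0$ | $1-e^{-\bar t}\ (>t)$ | 1 | 1 |
| $r_0<r<r_q$ | 0 | 1 | 1 |
| $r_q<r<r_\ell$ | 0 | 0 | 1 |
| $r>r_\ell$ | $t$ | 0 | 0 |

The minimax risk vanishes as soon as $r>\beta$. For example, with $s=\sqrt n$ and $m=n$, the minimax boundary is $1/2$, while $r_q=1/\sqrt3$ and $r_\ell=1$.

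**Remark 2.** Theorems 2 and 3 of Ning (2023) state that $\mathsf T^q$ has limiting FDR $t$, and that $\mathsf T^q$ and $\mathsf T^{\mathsf{adj}\ell}$ have vanishing FNR, whenever $\mu/\sqrt{2L}$ is a constant at least one and $m\gg\log^2n$. Corollary 2 contradicts the first statement for $\beta<r<r_\ell$, and the second for $\beta<r<r_q$. At $\mu=\sqrt{2L}$, the worst-case FNR is at least $1/2-o(1)$ for every $m$. Lemma 6 of that paper holds exactly when $\log m\gg\sqrt L$.

Here the FNR is normalized by the number of signals, as in that paper's proofs. Its uniform FDR bounds are not contradicted.

## 5. Choosing the slab

Lowering the penalty restores power without losing uniform FDR control.

**Theorem 3.** Assume (P). For every regular slab,
$$\sup_{\theta\in l_0[s]}\mathrm{FDR}(\theta,\mathsf T^\ell)\to0.$$
Moreover, $\mathsf T^\ell$ attains the minimax risk of Proposition 2 for every $b$ in each of the following cases:

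(a) the slab is $\Gamma^*$ and $\log\log m=o(\sqrt L)$;

(b) the slab is $\mathrm{Beta}(\alpha,\alpha)$ with $\alpha=m/\log^2n$, with no upper limit on $m$.

The slab in (b) changes with the sample size. The slab in (a) can be chosen before the study is designed, and the next theorem shows that it is optimal among symmetric slabs so chosen. For a single test, an iterated-logarithm price is familiar; see van der Pas and Grünwald (2018).

**Theorem 4.** Assume (P), let $\mu=\sqrt{2L}+b$ and let $M\ge\log^3n$ be an integer. Suppose (2) holds with $\log\log M$ in place of $\Omega$. For $\bullet\in\{\ell,q\}$, put
$$\mathcal E^\bullet(\Gamma)=\max_{\log^3n\le m\le M}\ \sup_{\theta\in\Theta(s,\mu)}\mathrm{FNR}(\theta,\mathsf T^\bullet).$$
Every fixed symmetric slab with no atom at $1/2$ satisfies
$$\liminf\mathcal E^\ell(\Gamma)\ge\bar\Phi(b-\lambda_1),\qquad \liminf\mathcal E^q(\Gamma)\ge\bar\Phi(b-\lambda_2).$$
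For $\Gamma^*$, both quantities converge to these bounds.

## 6. Discussion

The Jeffreys–Lindley factor acts twice in an empirical Bayes procedure: in the threshold and in the estimated sparsity. Removing it from the threshold moves the critical exponent from $1/2$ to $3/4$. Changing the slab addresses both effects.

The losses found here are relative to what is achievable with the same $m$. We do not claim that more data reduce power at a fixed $\theta$. The results are asymptotic, and we have not assessed their finite-sample accuracy. Theorem 4 concerns a fixed slab; priors that learn a common scale from all coordinates fall outside it and deserve study.

---

# Supplement: proofs

We pass to subsequences freely when separating cases. "With high probability" means with probability tending to one.

## S1. Useful quantities and Gaussian approximation

Put
$$W=[1/n,2s/n],\qquad \zeta(w)=\sqrt{2\log(1/w)},\qquad \xi(w)=\sqrt{\zeta(w)^2+2\Omega}.$$
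Uniformly on $W$, we have $\zeta\to\infty$ and $\xi\le K/\sqrt2$. Also $K^4=o(m)$.

Let $\psi_w=1-\ell(\cdot\,;w)$, so that $\psi_w\le2wB$ on $W$. Define
$$h_u(w)=E_u\psi_w(Y),\qquad H(w)=\sum_{j:\mu_j\ne0}h_{|\mu_j|}(w).$$
Some steps use only the following consequence of (R2):
$$B(y)\le C+Ce^{y^2/2-\Omega},\qquad 0\le y\le K.\tag{U}$$

The normal hazard $\chi=\phi/\bar\Phi$ is increasing. It satisfies $x\le\chi(x)\le1+x_+$ and $\int_{-\infty}^x\chi=-\log\bar\Phi(x)$. Hoeffding's inequality gives $P_u(\pm(Y-u)\ge x)\le e^{-x^2/2}$ for $x\ge0$.

**Monotonicity.** The likelihood ratio is
$$\Lambda_u(y)=\frac{p_u(y)}{p_0(y)}=(1-u^2/m)^{m/2}e^{\vartheta(u)y},\qquad \vartheta(u)=\sqrt m\operatorname{artanh}(u/\sqrt m),$$
with $u=\pm\sqrt m$ understood as limits. This extends $B=\int\Lambda_u\,\Gamma_m(du)$ continuously to $|y|<\sqrt m$. It also gives
$$p_u(-y)\le e^{-2uy}p_u(y),\qquad u,y\ge0.\tag{S1}$$

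By symmetry of the slab, $B$ is nondecreasing in $|y|$. So is the tail ratio in the $q$-value, which equals $E_0[B(Y)\mid |Y|\ge|y|]$. The derivative of the log-likelihood increases with each $B(Y_j)$. Hence $\hat w$ and all three rejection sets increase with each $|Y_j|$.

The law of $|Y|$ under $P_u$ has density proportional to $\cosh(\vartheta(u)y)$ relative to its null law. It therefore has a monotone likelihood ratio in $|u|$. By coupling, the FNP of each procedure over $\Theta(s,\mu)$ is stochastically largest at $\theta^\mu$.

**Lemma S1.** Let $K\to\infty$ with $K^4=o(m)$.

(a) Uniformly over $|u|,|y|\le4K$, we have $\Lambda_u(y)\sim e^{uy-u^2/2}$, and $p_u(y)\sim2m^{-1/2}\phi(y-u)$ at lattice points. For large $n$, $\Lambda_u(y)\le1$ when $|y|\le K$ and $|u|\ge3K$.

(b) Uniformly over $0\le\tau\le K$ and $0\le u\le\sqrt m$, we have $P_u(Y\ge\tau)\sim\bar\Phi(\tau-u)$.

*Proof.* Taylor's formula gives $\log\Lambda_u(y)=uy-u^2/2+O(K^4/m)$. Stirling's formula gives $p_0(y)=2m^{-1/2}\phi(y)e^{O(K^4/m)}$. For $|y|\le K$, the concave function $u\mapsto\log\Lambda_u(y)$ vanishes at $0$ and is negative at $\pm3K$. This proves (a).

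If $u>2K$, both sides of (b) tend to one. If $u\le2K$, sum (a) over $[\tau,4K]$. Replacing the sum by an integral costs a relative error $O(K/\sqrt m)$. Both tails beyond $4K$ are at most $e^{-2K^2}=o(\bar\Phi(K))$. ∎

**Proof of Lemma 1.** For $0\le y\le K$, Lemma S1(a) gives
$$c\,e^{y^2/2}\,\Gamma_m([y+1,y+2])\le B(y)\le1+2\int_{|u|\le3K}e^{uy-u^2/2}\,\Gamma_m(du).\tag{S2}$$

(a) The density of $\Gamma_m$ is of order $\sqrt{\alpha/m}\,(1-u^2/m)^{\alpha-1}$. Since $\alpha K^2/m\to0$, it is of order $e^{-\Omega}$ on $[-3K,3K]$. Both conditions follow.

(b) Condition (R1) holds for every fixed slab without an atom at $1/2$, because $(\log n)/m\to0$. The density of $\Gamma_m^*$ is $(2|u|x\log^2x)^{-1}$, where $x=e+\log(\sqrt m/|u|)$. It is of order $e^{-\Omega}/|u|$ for $1/K\le|u|\le3K$. This gives the lower bound in (R2).

The upper bound is immediate for $y\le2$. For $y>2$, split the integral in (S2) at $|u|=1/y$ and $|u|=y/2$. The three pieces are at most
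$$e,\qquad Ce^{3y^2/8-\Omega}\log y,\qquad Ce^{y^2/2-\Omega}/y.\qquad ∎$$

## S2. Thresholds and posterior inclusion probabilities

At a given $w$, each rule rejects when $|y|$ reaches a threshold. We denote the thresholds by $\tau_\ell,\tau_q,\tau_{\mathsf{adj}}$.

**Lemma S2.** The following hold uniformly on $W$.

(a) Under (R1), $h_0(w)=o(w)$.

(b) Under (R1), $P_0(|Y|\ge\tau_q)\sim2\bar\Phi(\tau_q)\sim\bar tw$. Hence $\tau_q^2=\zeta^2-2\log\zeta+O(1)$.

(c) Under (R2), $\tau_\ell^2=\xi^2+2\kappa\log\xi+O(1)$. Under (U) alone, $\tau_\ell\ge\xi-o(1)$. For the uniform slab, $\tau_{\mathsf{adj}}^2=\zeta^2+O(1)$.

*Proof.* Put $K_0=2\sqrt{\log n}$. By (R1) and Hoeffding's inequality, $G(|Y|\le K_0)\to0$. Therefore
$$h_0(w)\le2wG(|Y|\le K_0)+2n^{-2}=o(w).$$

For $0<y\le K_0$, the $q$-value rule rejects exactly when $P_0(|Y|\ge y)\le(1+o(1))\bar tw$. This fails for bounded $y$ and holds near $K_0$. By Lemma S1(b), the left side is asymptotic to $2\bar\Phi(y)$, which changes by a factor $1+o(1)$ between adjacent lattice points. This proves (b).

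The $\ell$-value rule rejects when $wB(y)\ge(1-w)/\bar t$. Under (U), this fails for $y^2\le\xi^2-C$. Under (R2), $wB(K)\to\infty$. At the first point $\tau_\ell$ of equality,
$$w\,e^{\tau_\ell^2/2-\Omega}(1+\tau_\ell)^{-\kappa}\asymp1,\tag{S3}$$
which gives the expansion. Finally, for the uniform slab, $C_mB(y)=\sqrt{2/(\pi m)}/p_0(y)\sim e^{y^2/2}$. ∎

**Lemma S3.** The following hold uniformly over $w\in W$ and $0\le u\le\sqrt m$. Part (a) needs only (U). The other parts assume regularity, and $\tau=\tau_\ell(w)$.

(a) $h_u(w)\le Cw+C\xi e^{-(\xi-u)_+^2/2}$.

(b) $h_u(w)\ge\xi^{-C}e^{-(\xi-u)_+^2/2}$.

(c) For fixed $\delta\in(0,1/2)$, $\ h_u(w)\le C_\delta\{\bar\Phi(\tau-u)+wn^{2\delta}\}$.

(d) If $(\tau-u)_+=o(\tau)$, then $h_u(w)=(1+o(1))\bar\Phi(\tau-u)+O(w)$.

*Proof.* We use (S1) to reduce sums to $y\ge0$, together with the identity
$$e^{(y^2-x^2)/2}\phi(y-u)=\phi(x-u)e^{-u(x-y)}.\tag{S4}$$

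(a) We may assume $u<\xi$. Then $P_u(|Y|\ge\xi)\le2e^{-(\xi-u)^2/2}$. For $0\le y<\xi$, (U) gives $\psi_w(y)\le Cw+Ce^{(y^2-\xi^2)/2}$. Sum over the $O(\xi\sqrt m)$ lattice points, using Lemma S1(a) and (S4) with $x=\xi$.

(b) We have
$$h_u(w)\ge(1-t)P_u(Y\ge\tau)\ge c\,\tau^{-1}e^{-(\tau-u)_+^2/2}.$$
Moreover, $|(\tau-u)_+^2-(\xi-u)_+^2|\le|\tau^2-\xi^2|=O(\log\xi)$.

(c), (d) The upper bounds are trivial for $u>2K$, since then $\bar\Phi(\tau-u)\to1$. For $0\le y<\tau$, (R2) and (S3) give
$$\psi_w(y)\le Cw+C(1+\tau-y)e^{(y^2-\tau^2)/2}.$$
For $1\le u\le2K$, sum this bound using (S4) and $\int_0^\infty(1+v)e^{-uv}dv\le2/u$. We obtain
$$h_u(w)\le Cw+\Big\{1+o(1)+C\,\frac{1+(\tau-u)_+}{u}\Big\}\bar\Phi(\tau-u).$$
This proves the upper bound in (d), and proves (c) for $u\ge\delta\xi$. For $u<\delta\xi$, part (a) gives
$$h_u(w)\le Cw+C_\delta e^{-(1-2\delta)\xi^2/2}\le C_\delta wn^{2\delta}.$$

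For the lower bound in (d), fix $A>0$. By (R2) and (S3), $\psi_w(y)\ge1-Ce^{-A}$ for $y\ge\tau+A/\tau$. The hazard bound gives $\bar\Phi(\tau-u+A/\tau)\sim\bar\Phi(\tau-u)$. Apply Lemma S1(b) and let $A\to\infty$. ∎

Under (P), choosing $2\delta<1-v_1$ in part (c) gives, uniformly over $W$ and $l_0[s]$,
$$H(w)\le C\sum_{j:\mu_j\ne0}\bar\Phi(\tau_\ell(w)-|\mu_j|)+o(nw).\tag{S5}$$

## S3. Locating the MMLE

As in Johnstone and Silverman (2004) and Castillo and Roquain (2020), we compare the score with its mean. The next lemma allows us to do so at a random weight.

**Lemma S4.** Let $U(w)$ be a finite sum of independent, nondecreasing, $[0,1]$-valued processes on $W$, with mean $\bar U(w)$. For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that
$$P\big(|U(w)-\bar U(w)|\le\epsilon\bar U(w)+C_\epsilon\text{ for all }w\in W\big)\ge1-\epsilon.$$

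*Proof.* Let $\eta=\epsilon/2$, $x_k=(1+\eta)^k$ and $I_k=\{w:x_k\le\bar U(w)<x_{k+1}\}$. By monotonicity, the infimum and supremum of $U$ over a nonempty $I_k$ are sums of independent $[0,1]$ variables. Their means lie in $[x_k,x_{k+1}]$.

By Chebyshev's inequality, both are within $\eta x_k$ of their means, except with probability $4/(\eta^2x_k)$. In that case $|U-\bar U|\le\epsilon\bar U$ on $I_k$. Choose $k_0$ so that these probabilities sum to at most $\epsilon/2$ over $k\ge k_0$.

On $\{\bar U<x_{k_0}\}$, Markov's inequality bounds the supremum of $U$ by $2x_{k_0}/\epsilon$, except with probability $\epsilon/2$. ∎

For nonnegative random sequences, write $U\approx U'$ if for every $\epsilon>0$ there is a $C_\epsilon$ with $P(|U-U'|\le\epsilon U'+C_\epsilon)\ge1-\epsilon$ for large $n$. This is an equivalence relation.

**Lemma S5.** Assume (R1), and take any sequence $\theta\in l_0[s]$.

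(a) With high probability $\hat w\in W$. Moreover, $n\hat w\approx H(\hat w)$.

(b) Let $w\in W$ be deterministic. If $H(w)/(nw)\to0$, then $\hat w\le w$ with high probability. If $H(w)/(nw)\to\infty$, then $\hat w>w$ with high probability.

*Proof.* Put $\Psi(w)=\sum_j\psi_w(Y_j)$. The log-likelihood is concave, with derivative
$$\frac{\Psi(w)-nw}{w(1-w)}.$$
By Lemma S2(a), the nulls contribute $o(nw)$ to the mean of $\Psi(w)$. Thus $\Psi(2s/n)\le s+o_P(s)$, and $\hat w\in W$ with high probability. On that event,
$$n\hat w=1\vee\Psi(\hat w).\tag{S6}$$
Lemma S4 applied to $\Psi$ completes (a). Part (b) follows from Markov's and Chebyshev's inequalities, since $nw\ge1$ and $\operatorname{Var}\Psi\le E\Psi$. ∎

**Proof of Proposition 1.** Define
$$F(z)=z-2L-(\sqrt{z+2\Omega}-\mu)_+^2.$$
For $w=e^{-z/2}\in W$, Lemma S3(a),(b) gives
$$\xi^{-C}e^{F(z)/2}\le\frac{H(w)}{nw}\le\frac{Cs}n+C\xi e^{F(z)/2}.\tag{S7}$$

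The function $F$ vanishes at $z_0=2L+d^2$. This is clear if $\mu\ge a$, and otherwise follows from $a^2+d^2=(\mu+d)^2$. Its derivative is $\min\{1,\mu/\sqrt{z+2\Omega}\}$. Since $\mu\ge\epsilon a$, we have $d\le a/(2\epsilon)$. Hence $\sqrt{z+2\Omega}\le Ca$ and $F'\ge c$ on $(0,z_0+a^2]$.

Take $z=\zeta_*^2-A\log a$, with $A$ a large constant. If $w>2s/n$, then $\hat w\le w$ with high probability by Lemma S5(a). Otherwise $w\in W$ and $F(z)\le-cA\log a$. The same conclusion then follows from (S7) and Lemma S5(b). This half of the proof uses only (R1) and (U).

Now take $z=\zeta_*^2+A\log a$. If $z>2\log n$, then $\hat w>w$ by definition. Otherwise $\zeta_*^2=z_0$ and $F(z)\ge cA\log a$. By (S7) and Lemma S5(b), $\hat w>w$ with high probability. ∎

## S4. Proofs of results in Section 3

**Proof of Proposition 2.** The rule $|Y_j|\ge\sqrt{2L}$ has $E\,\mathrm{FD}=o(s)$ by Lemma S1(b), and $\mathrm{TD}\ge(\Phi(b)-o_P(1))s$. This gives the upper bound.

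For the lower bound we use a Bayes risk, as in ACR24. Take $s$ disjoint blocks of size $k=\lfloor n/s\rfloor$. Independently in each block, place one signal $\mu$ at a uniform position.

Call $y$ *low* if $\Lambda_\mu(y)\le k/L$. By Lemma S1, the cutoff is $\sqrt{2L}+o(1)$, so $\pi:=P_\mu(Y\text{ is low})\to\bar\Phi(b)$.

The posterior probability that $j$ is a signal is $\Lambda_\mu(Y_j)/\sum_i\Lambda_\mu(Y_i)$, where the sum is over its block. Call $j$ *hidden* if this is at most $2/(\pi L)$.

The low nulls of a block contribute to the denominator a sum with mean $(k-1)\pi$ and variance at most $k^2/L$. This sum exceeds $k\pi/2$ with high probability. Hence the number $Q$ of hidden signals satisfies $EQ/s\ge\bar\Phi(b)-o(1)$.

Suppose a procedure makes $R$ rejections, of which $Q'$ are hidden signals. Given the data and any randomization, the mean of $Q'$ is at most $2R/(\pi L)$. If $R>s\sqrt L$, then $\mathrm{FDP}\ge1-L^{-1/2}$. In all cases, therefore,
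$$\mathrm{FDP}+\mathrm{FNP}\ge\frac Qs-\frac{Q'}s\mathbf 1\{R\le s\sqrt L\}-L^{-1/2}.$$
The mean of the right side is at least $\bar\Phi(b)-o(1)$. ∎

**Proof of Theorem 1.** By monotonicity it suffices to work at $\theta^\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Lemma S1(b),
$$\sup_{\sqrt L\le\tau\le K}\Big|\frac1s\#\{j:\mu_j\ne0,\ |Y_j|<\tau\}-\bar\Phi(\mu-\tau)\Big|=o_P(1).\tag{S8}$$
By Lemma S2, $\tau_\ell=\xi+o(1)$, while $\tau_q$ and $\tau_{\mathsf{adj}}$ equal $\zeta+o(1)$.

*The $\ell$-value.* Since $\hat w\in W$ with high probability, $\xi(\hat w)\ge a-o_P(1)$. This settles the case $\mu-a\to-\infty$. If $\mu\ge a-C$, then $d=O(1)$. Proposition 1 gives $\xi(\hat w)^2=a^2+O_P(\log a)$, so $\xi(\hat w)=a+o_P(1)$.

*The other two procedures.* We must show that
$$\bar\Phi(\mu-\zeta(\hat w))-\bar\Phi(\mu-\zeta_*)=o_P(1).$$

Suppose first that $\mu\ge\epsilon a$. If $\zeta_*\ge\mu/2$, Proposition 1 gives $\zeta(\hat w)=\zeta_*+o_P(1)$. If $\zeta_*<\mu/2$, it shows that both terms tend to zero.

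Suppose next that $\mu=o(a)$. Take $z=\min\{a^2,2\log n\}$ in (S7), which holds for all $\mu$. Then $a\le\xi\le\sqrt2a$, and
$$F(z)=2\xi\mu-\mu^2-a^2\le-a^2/2.$$
Thus $\zeta(\hat w)^2\ge z$ with high probability. Also $\zeta_*^2\ge z$, because $d\ge a$. If $z=2\log n$, the two terms coincide. If $z=a^2$, both tend to one.

This proves the formulas for the FNP in probability, and hence for the FNR. ∎

**Proof of Corollary 1.** We have $a-\sqrt{2L}\to\lambda_1$. Also $d=(1+o(1))\Omega/\sqrt{2L}+O(1)$, so $\sqrt{2L+d^2}-\sqrt{2L}\to\lambda_2$. Under (P), $\sqrt{2\log n}-\sqrt{2L}\to\infty$, so the minimum in (1) does not change this limit. The FNR statements follow.

If the limiting FNR is below one, the preceding proof and monotonicity give $\mathrm{TD}\ge cs$ with high probability, uniformly over the class.

For $\mathsf T^\ell$ and $\mathsf T^{\mathsf{adj}\ell}$, FD is bounded with high probability by its value at $w=2s/n$. That value has mean $o(s)$ by Lemmas S1 and S2.

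For $\mathsf T^q$, (U) and Lemma S2(b) give $\psi_w(y)=o(1)$ uniformly over $|y|<\tau_q(w)$. The nulls contribute $o_P(s)$ to $\Psi(\hat w)$, so (S6) yields $n\hat w\le\mathrm{TD}+o_P(s)$. By Lemmas S2(b) and S4, $\mathrm{FD}=\bar tn\hat w+o_P(s)$. Thus $\mathrm{FDP}\le t+o_P(1)$. ∎

## S5. Proofs of results in Section 4

**Proof of Theorem 2.** Put $\Delta=a_1-a_0$. Under (P), $\zeta(w)^2\asymp L$ on $W$. Lemma S2 then gives, uniformly on $W$,
$$\tau_\ell^2-\tau_q^2\sim a_1^2-a_0^2,\qquad \tau_\ell-\tau_q\asymp\Delta\ge\frac{c\log L}{\sqrt L},\qquad \tau_\ell\ge a_1-o(1).\tag{S9}$$
Define
$$J=\int_{a_0-\mu}^{a_1-\mu}\chi,\qquad J(w)=\int_{\tau_q(w)-\mu}^{\tau_\ell(w)-\mu}\chi.$$
The second term in the theorem is $\bar te^{-J}/(1+\bar te^{-J})$.

Let $S(w)=sP_\mu(|Y|\ge\tau_q(w))$. Since $\bar\Phi(\tau_q(1/n))\sim\bar\Phi(z_n)$ and $\chi$ is increasing, we have $s\bar\Phi(\tau_q(1/n)-\mu)\sim N$. The negative tail contributes $O(s/n)$. Hence $S(1/n)=(1+o(1))N+o(1)$.

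**Case 1: $N\to N_0<\infty$.** Then $z_n-\mu\ge(1-o(1))\sqrt{2\log s}\ge c\sqrt L$. By (S9), $J(1/n)\ge c\log L$. Now (S5) gives
$$H(1/n)\le CNe^{-J(1/n)}+o(1)\to0.$$
So $\hat w=1/n$ with high probability.

At this weight, FD and TD converge to independent Poisson variables with means $\bar t$ and $N_0$. Conditioning on their sum shows that the FDR tends to $\bar t(1-e^{-\bar t-N_0})/(\bar t+N_0)$.

The function $\sqrt v+\sqrt{1-v}-1$ is bounded away from zero on $[v_0,v_1]$. Hence $a_0-\mu\ge c\sqrt L$, so $J\to\infty$ and the second term of the theorem vanishes.

**Case 2: $N\to\infty$.** The first term vanishes, and $\inf_WS(w)\to\infty$. Also $\mu\ge z_n-\sqrt{2\log s}\ge c\sqrt L$. Thus $S(w)\sim s\bar\Phi(\tau_q(w)-\mu)$ by (S1). Lemmas S2, S4 and S5 give
$$\mathrm{TD}\approx S(\hat w),\qquad \mathrm{FD}\approx\bar tn\hat w,\qquad n\hat w\approx H(\hat w).$$
It therefore suffices to prove
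$$n\hat w/S(\hat w)=e^{-J}+o_P(1).\tag{S10}$$

*Suppose $J\to\infty$.* By (S9), the interval defining $J(w)$ has right endpoint at least $a_1-\mu-1$ and length at least $c\Delta$. Since $\chi$ is increasing,
$$J(w)\ge c\int_{a_0-\mu}^{a_1-\mu}\chi(x-1)\,dx\ge c'(J-\log2).$$
The last step uses $\chi(x-1)\ge c\chi(x)$ for $x\ge0$, and $\int_{-\infty}^0\chi=\log2$. By (S5), $H(w)=o(S(w))+o(nw)$ uniformly on $W$. This gives (S10).

*Suppose $J$ is bounded.* Put $D=1+(a_1-\mu)_+$. We have
$$J\ge\chi(a_1-\mu-1)\min\{1,\Delta\}.$$
So either $D$ is bounded, or $D\to\infty$ and $D\Delta=O(1)$. In both cases $D=o(\sqrt L)$ by (S9).

It follows that $\mu\ge a/2$ and $d=O(D)$. Proposition 1 gives $\xi(\hat w)^2=a^2+O_P(D^2+\log a)$. Since $a_1=a+o(1)$,
$$\tau_\ell(\hat w)=a_1+o_P(D).$$
By (S9), the length $\tau_\ell(\hat w)-\tau_q(\hat w)$ is $(1+o_P(1))\Delta$ when $\Delta$ is bounded. It tends to infinity when $\Delta$ does.

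If $D$ is bounded, then $J(\hat w)=J+o_P(1)$, because $\chi$ is bounded and integrable on each left half-line. If $D\to\infty$, both integrals are $(1+o_P(1))D\Delta$, and the same conclusion holds.

Finally, $(\tau_\ell(\hat w)-\mu)_+=o_P(\tau_\ell(\hat w))$. Lemma S3(d) gives
$$H(\hat w)=(1+o_P(1))\,e^{-J}S(\hat w)+O(s\hat w),$$
and (S10) follows. ∎

**Proof of Corollary 2.** We have $a^2\sim a_1^2\sim2r_\ell\log n$, and
$$\frac{\zeta_*^2}{2\log n}\to\min\Big\{1,\ \beta+\frac{(r_\ell-r)_+^2}{4r}\Big\}.$$
The right side is continuous and nonincreasing in $r$. It exceeds $r$ at $\beta$ and is below $r$ at $r_\ell$. Solving a quadratic shows that it equals $r$ at $r_q$.

Also, $N\to0$ for $r<r_0$ and $N\to\infty$ for $r>r_0$. Finally, $J\to\infty$ for $r<r_\ell$ and $J\to0$ for $r>r_\ell$. Apply Theorems 1 and 2. ∎

## S6. Proofs of results in Section 5

**Proof of Theorem 3.** Take any sequence $\theta\in l_0[s]$. At a weight $w\in W$, the mean of FD is at most $nh_0(w)/(1-t)\le\epsilon_nnw$, with $\epsilon_n\to0$. By (S5) and Lemma S1(b), $H(w)$ is at most $C$ times the mean of TD, plus $o(nw)$.

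Fix $\epsilon>0$. By Lemmas S4 and S5, with probability at least $1-\epsilon$ for large $n$,
$$n\hat w\le C\,\mathrm{TD}+C_\epsilon,\qquad \mathrm{FD}\le2\epsilon_nn\hat w+C_\epsilon.$$
For a sufficiently large constant $A$, these inequalities give $\mathrm{FDP}\le\epsilon$ whenever $n\hat w\ge A$.

When $n\hat w<A$, FD is at most its value at $w=A/n$, whose mean is at most $A\epsilon_n\to0$. Hence $\limsup\mathrm{FDR}\le2\epsilon$.

In cases (a) and (b), Lemma 1 gives $\Omega=o(\sqrt L)$. Corollary 1 completes the proof. ∎

**Proof of Theorem 4.** For $\Gamma^*$, the penalty is at most $(1+o(1))\log\log M$ throughout the range. The formulas of Theorem 1 are nondecreasing in $\Omega$. The calculation in Corollary 1 therefore gives the required upper bounds.

Now fix any slab as in the theorem. It satisfies (R1) throughout the range. Replacing $M$ by $\min\{M,\lfloor e^n\rfloor\}$ only shrinks the range and leaves $\lambda_1,\lambda_2$ unchanged. We will find an admissible $m$ for which (U) holds with
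$$0\le\Omega\le\log n,\qquad \Omega=\log\log M+O(\log\log n).\tag{S11}$$

If $\log M\le\log^2n$, take any admissible $m$ and $\Omega=0$. Then (U) follows from (S2).

Otherwise put $K_1=3\sqrt{\log n}$. There are at least $c\log M$ integers $i$ with $\sqrt M\le4^i\le M$, and each $m=4^i$ is admissible. Define
$$\pi_i=\Gamma\big(1/K_1\le2^i|2\theta-1|\le3K_1\big).$$
Each $\theta$ belongs to at most $1+\log_2(3K_1^2)$ of these sets. So for some $i$,
$$\pi_i\le\frac{C\log\log n}{\log M}\le e^{-\Omega},\qquad \Omega=\log\log M-\log\log n.$$

Take $m=4^i$, and note that $K\le K_1$. In (S2), the region $|u|<1/K_1$ contributes at most $e$ to the integral. The remaining region contributes at most $\pi_ie^{y^2/2}$. This proves (U) with (S11).

Lemmas S2(c) and S5(a) now give $\tau_\ell(\hat w)\ge a-o_P(1)$. Since $\Omega\le\log n$, we have $\mu\ge ca$. The first half of the proof of Proposition 1, with Lemma S2(b), gives $\tau_q(\hat w)\ge\zeta_*-o_P(1)$.

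By (S8), the two FNRs at $\theta^\mu$ are at least $\bar\Phi(\mu-a)-o(1)$ and $\bar\Phi(\mu-\zeta_*)-o(1)$. Under (P), the error $O(\log\log n)$ in (S11) does not change the limits (2). This proves the lower bounds. ∎
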